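# Minimax Estimation of the Means in Poisson Decomposable Graphical Models with an Unknown Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimax risk for the cell means of a Poisson contingency table under the normalized squared error loss, when the graph is only known to belong to a family of chordal graphs. Let $D$ be the dimension of the smallest hierarchical model containing all the candidates. For every table and family, the risk lies between $D/\{e(w+1)\}$ and a universal multiple of $D\log(2K)$. Here $w$ is the largest clique size and $K$ is the number of vertex sets which are complete in some candidate.

We also bound the constant for a fixed family with $w\ge2$, when each variable has $k\to\infty$ levels. Suppose that the family allows $m$ cliques of size $w$ and the true graph has $a$ of them. One estimator has risk at most $\{\frac54a+(m-a)/e+o(1)\}k^w$ on every candidate model. No estimator with bounded risk has maximum risk below $\{a+(m-a)/e\}(k-1)^w$ on that model.

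*Keywords and phrases:* chordal graph, contingency table, decomposable Poisson model, minimax risk, missing mass, model selection, normalized squared error loss.

## 1 Introduction

This article concerns the estimation of the means of a contingency table whose conditional independence graph is unknown. Let $\Delta=\{1,\dots,J\}$ index the variables, and let variable $v$ have levels $0,\dots,I_v-1$ with $I_v\ge2$. The frequencies $x(i)\sim\mathrm{Po}(\lambda(i))$, $i\in\mathcal I$, are independent. For a function $u$ on $\mathcal I$ and $F\subset\Delta$, we write $u(i_F)$ for its sum over the marginal cell $i_F$.

For a chordal graph $G$ with cliques $\mathcal C(G)$ and separators $\mathcal S(G)$, put

$$\lambda^G(i)=\frac{\prod_{C\in\mathcal C(G)}\lambda(i_C)}{\prod_{S\in\mathcal S(G)}\lambda(i_S)}. \tag{1}$$

Separators are counted with multiplicity and may be empty. The decomposable model $M_G$ consists of the positive $\lambda$ with $\lambda=\lambda^G$. The risk is

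$$\mathrm R(\lambda,\hat\lambda)=\mathrm E\sum_{i\in\mathcal I}\frac{(\hat\lambda(i)-\lambda(i))^2}{\lambda(i)}. \tag{2}$$

For a family $\mathbb G$ of chordal graphs on $\Delta$, define

$$\rho(\mathbb G)=\inf_{\hat\lambda}\ \max_{G\in\mathbb G}\ \sup_{\lambda\in M_G}\mathrm R(\lambda,\hat\lambda).$$

Shrinkage under (2) goes back to Clevenson and Zidek[6] for the saturated model. Hara and Takemura[9] dominated the MLE in decomposable models, and in [10] they did so by admissible Bayes estimators. In the experiments of [10] the table has 243 cells, while the risks of these estimators are never much above 51, the dimension of the model. This large saving uses a known graph. In applications the graph is selected from the data, and we ask how much of the saving survives.

Under several other losses, selection is cheap. For the Hellinger loss it costs only the logarithm of the number of candidates (Birgé[3]). Unknown trees can be learned from a sample nearly linear in $J$ (Bhattacharyya et al.[2], Daskalakis and Pan[7]). Hudson[12] and Stoltenberg and Hjort[15] considered shrinkage of Poisson means toward a submodel. The multinomial form of (2) appears in the work of Axelrod et al.[1] on sample amplification. We know of no earlier study of $\rho(\mathbb G)$ for an unknown graph.

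We show that under (2) one pays for every interaction which the family allows, whether or not it is present. Let $\mathcal F$ be the class of sets, including $\emptyset$, which are complete in at least one $G\in\mathbb G$. Put

$$K=|\mathcal F|,\qquad w=\max_{F\in\mathcal F}|F|,\qquad D=\sum_{F\in\mathcal F}\prod_{v\in F}(I_v-1).$$

The same sum over the complete sets of $G$ is the dimension $d(G)$ of $M_G$. For all tables and families we prove

$$\frac{D}{e(w+1)}\le\rho(\mathbb G)\le c\,D\log(2K) \tag{3}$$

with a universal constant $c$.

Our main result concerns the constant. Fix $\mathbb G$ with $w\ge2$, and let $I_v=k\to\infty$. Let $m$ be the number of sets of size $w$ in $\mathcal F$, let $a(G)$ be the number of cliques of size $w$ in $G$, and put $a^*=\max_Ga(G)$. Then

$$a^*+\frac{m-a^*}{e}\le\liminf_{k\to\infty}\frac{\rho(\mathbb G)}{k^w}\le\limsup_{k\to\infty}\frac{\rho(\mathbb G)}{k^w}\le\frac54a^*+\frac{m-a^*}{e}. \tag{4}$$

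The ratio of the two bounds is at most $5/4$, and it tends to 1 as $a^*/m\to0$. Since $D\sim mk^w$, the minimax risk for a rich family is about 37 percent of the number of all possible parameters, however sparse the true graph is. We have not removed the factor $5/4$ in (4) or the logarithm in (3).

Section 2 collects facts on chordal graphs and Poisson tables. Section 3 proves the lower bounds, and Section 4 proves the upper bound in (3). Section 5 develops a screening procedure for the candidates, which Section 6 uses to prove (4).

## 2 Preliminary facts

### 2.1 Sums along a perfect sequence

The following facts can be found in Lauritzen[13]. Any clique of a chordal graph $H$ can be taken as the first member of a perfect sequence $C_1,\dots,C_q$, where $q\le J$. The sets $S_l=C_l\cap(C_1\cup\dots\cup C_{l-1})$, $l\ge2$, always form $\mathcal S(H)$. We put $R_l=C_l\setminus S_l$. For every positive $\lambda$, the tables $\lambda^H$ and $\lambda$ have the same margins on the cliques of $H$.

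**Lemma 2.1.** *Let $\kappa_l(i_{S_l})\ge\lambda(i_{S_l})$ and $u(i)=\lambda(i_{C_1})\prod_{l\ge2}\lambda(i_{C_l})/\kappa_l(i_{S_l})$. For $l_1<\dots<l_p$ and $A=C_{l_1}\cup\dots\cup C_{l_p}$,*

$$u(i_A)\le\lambda(i_{C_{l_1}})\prod_{l\in\{l_2,\dots,l_p\}}\frac{\lambda(i_{C_l})}{\kappa_l(i_{S_l})}.$$

*Proof.* In the sum of $u(j)$ over $j_A=i_A$, the factors numbered $l_2,\dots,l_p$ are constant. Take them out, and replace the remaining $\kappa_l$ by the margins of $\lambda$. Keep only the constraints on $C_{l_1}$ and on $R_{l_2},\dots,R_{l_p}$. The successive sums over $R_q,\dots,R_{l_1+1}$ then equal 1, and the remaining sum is $\lambda(i_{C_{l_1}})$. □

### 2.2 Poisson tables

For a set of cells $A$ we call $\lambda[A]=\sum_{i\in A}\lambda(i)$ its *mass*. We write

$$h^2(\lambda,\mu)=\sum_i\bigl(\sqrt{\lambda(i)}-\sqrt{\mu(i)}\bigr)^2 .$$

This distance does not increase when margins are taken.

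Allocating the observed individuals at random splits a table into independent Poisson tables with proportional means. Estimators may use such a split, since averaging over it does not increase the risk. Multiplying both $\lambda$ and $\hat\lambda$ by a constant multiplies the loss by that constant.

The expected number of $p$-tuples of distinct individuals whose $j$th member lies in $A_j$ is $\prod_j\lambda[A_j]$. Sorting arbitrary tuples by their coincidences gives

$$\mathrm E\prod_{j=1}^px[A_j]=\sum_\pi\prod_{B\in\pi}\lambda\Bigl[\bigcap_{j\in B}A_j\Bigr], \tag{5}$$

where $\pi$ runs over the partitions of $\{1,\dots,p\}$.

A count $z\sim\mathrm{Po}(u)$ is called *$b$-accurate* if $1/b\le(z+1)/u\le b$.

**Lemma 2.2.** *Let $z\sim\mathrm{Po}(u)$.*

(i) $\mathrm E(z+1)^{-1}=(1-e^{-u})/u$ *and* $\mathrm E(z+1)^{-2}\le\min(1,\,u^{-2}+3u^{-3})$.

(ii) $u\Pr(z\text{ is not }b\text{-accurate})\le c/b$ *for $b\ge2$, with a universal $c$.*

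(iii) $\mathrm E\sqrt{z(z-1)}\ge u-5/8$.

*Proof.* Part (i) follows by direct summation, using

$$\frac1{(z+1)^2}\le\frac1{(z+1)(z+2)}+\frac3{(z+1)(z+2)(z+3)}.$$

In (ii) we may assume $u>1/b$. Since $\mathrm E(z+1-u)^2=u+1$, we have $u\Pr(z+1>bu)\le(1+b)/(b-1)^2$. The event $z+1<u/b$ requires $u>b$ and has probability at most $e^{-u/8}$. This proves (ii).

For (iii), $z-\sqrt{z(z-1)}$ equals 0 at $z=0$, equals 1 at $z=1$, and is at most $\alpha=2-\sqrt2$ otherwise. Its mean is therefore at most

$$\alpha+e^{-u}\{(1-\alpha)u-\alpha\}\le\alpha+(1-\alpha)e^{-1/(1-\alpha)}<5/8. \qquad\square$$

## 3 Lower bounds for the minimax risk

Let $D_r$ and $d_r(G)$ be the parts of the sums $D$ and $d(G)$ which come from sets of size $r$.

**Theorem 3.1.** *Suppose that the risk of $\hat\lambda$ is bounded on $\bigcup_{H\in\mathbb G}M_H$. Then, for every $G\in\mathbb G$ and $0\le r\le w$,*

$$\sup_{\lambda\in M_G}\mathrm R(\lambda,\hat\lambda)\ge d_r(G)+\frac{D_r-d_r(G)}e .$$

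The proof starts from the following observation, which is familiar in the saturated model.

**Lemma 3.1.** *Such an estimator satisfies $\hat\lambda(i)=0$ whenever $x(i_F)=0$ for some $F\in\mathcal F$.*

*Proof.* Put $\lambda(j)=\varepsilon$ if $j_F=i_F$, and $\lambda(j)=1$ otherwise. This table belongs to $M_H$ whenever $F$ is complete in $H$. As $\varepsilon\to0$, the probability of a given $x$ with $x(i_F)=0$ has a positive limit. The loss at that $x$ diverges unless $\hat\lambda(i)=0$. □

*Proof of Theorem 3.1.* Let $\operatorname{supp}i=\{v:i_v\ne0\}$ and $|i|=|\operatorname{supp}i|$. For $t>0$ and positive parameters $\theta$, put

$$\lambda(i)=t^{|i|-r}\prod_F\theta(F,i_F),$$

where $F$ runs over the $r$-element subsets of $\operatorname{supp}i$ which are complete in $G$. Then $\lambda\in M_G$. The coordinates of $\theta$ are the means of $d_r(G)$ cells with $|i|=r$. The other cells with $|i|=r$ have mean 1, and the means of the cells with $|i|<r$ do not involve $\theta$.

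Let $\Omega$ be the event that all cells with $|i|>r$ are empty. Its probability $\pi_t(\theta)$ increases to 1 as $t\downarrow0$. Give the coordinates of $\theta$ independent exponential priors with rate $\beta$, and call the joint prior $\Pi$.

There are $D_r-d_r(G)$ cells with $|i|=r$ whose support belongs to $\mathcal F$ but is not complete in $G$. By Lemma 3.1, the loss at such a cell is 1 on $\Omega\cap\{x(i)=0\}$. In the limit $t\downarrow0$, each contributes at least $1/e$ to the integrated risk.

Let $z$ be the vector of counts whose means are $\theta$. The cell with mean $\theta_j$ contributes at least

$$\sum_z\min_u\int\frac{(u-\theta_j)^2}{\theta_j}\Pr(z\mid\theta)\,\pi_t(\theta)\,\Pi(\mathrm d\theta).$$

Each minimum equals $A_1-A_0^2/A_{-1}$, where $A_p=\int\theta_j^p\Pr(z\mid\theta)\pi_t(\theta)\Pi(\mathrm d\theta)$ and $A_{-1}$ may be infinite. These integrals converge monotonically as $t\downarrow0$. By Fatou's lemma, the lower limit of the sum is at least the Bayes risk of $z_j/(1+\beta)$, which is $1/(1+\beta)$. Letting $\beta\to0$ proves the theorem. □

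Since $D=\sum_{r=0}^wD_r$, this gives the lower bound in (3). Taking $r=w$ gives the lower bound in (4).

**Remark 3.1.** The constant $1/e=\max_uue^{-u}$ is the largest expected missing mass of one marginal cell, in the sense of Good[8]. Lemma 3.1 also shows that an estimator built for one graph $G$ has unbounded risk on the family if it is positive whenever the clique margins of $G$ are, unless $G$ contains every candidate.

## 4 An upper bound for arbitrary tables

In this section $c$ denotes universal constants.

**Theorem 4.1.** *For every table and every family of chordal graphs, $\rho(\mathbb G)\le cD\log(2K)$.*

We truncate a preliminary estimator at a statistic whose second moment is known on all the models at once. Let $f_i\in\{0,1\}^D$ list the indicators of $i_F=j_F$, for $F\in\mathcal F$ and $j_F$ without zero entries. It has at most $K$ nonzero entries. Every $\lambda$ in the union of the models has the form $\lambda(i)=\exp(\theta\cdot f_i)$.

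For a table $y$ with such a mean, $\zeta=\sum_iy(i)f_i$ has probability function $p(\zeta)=Z(\zeta)\exp(\theta\cdot\zeta-\lambda[\mathcal I])$. Here $Z(\zeta)$ is the sum of $1/\prod_iy(i)!$ over the tables with statistic $\zeta$, and is zero if there are none. Define

$$L(i)=\sqrt{\frac{Z(\zeta-2f_i)}{Z(\zeta)}}=\lambda(i)\sqrt{\frac{p(\zeta-2f_i)}{p(\zeta)}},\qquad \eta_i=\sum_\zeta\Bigl(\sqrt{p(\zeta)}-\sqrt{p(\zeta-f_i)}\Bigr)^2\le2 .$$

Ratios of this kind underlie the risk identity in [9] and the unbiased estimators discussed by Mano[14]. Direct summation and the triangle inequality give

$$\mathrm EL(i)^2=\lambda(i)^2,\qquad \Pr\{L(i)<\lambda(i)/2\}\le4\,\mathrm E\{L(i)/\lambda(i)-1\}^2\le16\eta_i. \tag{6}$$

The next lemma is a Poisson form of the principle that a statistic of small entropy says little about a typical individual; compare Bu, Zou and Veeravalli[4].

**Lemma 4.1.** $\sum_i\lambda(i)\eta_i^2\le cD\log(2K)$.

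*Proof.* Let $A=\{i:\eta_i>t\}$ with $0<t\le2$, and let $p_A$ be the law of $\zeta_A=\sum_{i\in A}y(i)f_i$. Adding an independent variable does not increase Hellinger distance, and its square is at most the Kullback–Leibler divergence. Hence

$$t\lambda[A]\le\sum_{i\in A}\lambda(i)\sum_\zeta p_A(\zeta-f_i)\log\frac{p_A(\zeta-f_i)}{p_A(\zeta)}=\mathrm E\sum_{i\in A}\Bigl(\nu_i\log\frac{\nu_i}{\lambda(i)}-\nu_i+\lambda(i)\Bigr),$$

where $\nu_i=\mathrm E[y(i)\mid\zeta_A]=\lambda(i)p_A(\zeta_A-f_i)/p_A(\zeta_A)$.

Among all laws with means $\nu_i$, the product Poisson law has the smallest divergence from the law of $(y(i))_{i\in A}$. That divergence is the last sum. The conditional law given $\zeta_A$ has these means and has divergence $-\log p_A(\zeta_A)$. Thus $t\lambda[A]$ is at most the entropy of $\zeta_A$.

A nonnegative integer variable with mean $u$ has entropy at most $1+\log(1+u)$. The coordinates of $\zeta_A$ have total mean at most $K\lambda[A]$. With $u=\lambda[A]/D$, subadditivity and concavity give

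$$tu\le1+\log(1+Ku)\le\log(4eK/t)+tu/4 .$$

Therefore $\lambda[\{\eta>t\}]\le2Dt^{-1}\log(4eK/t)$. Multiply by $2t$ and integrate over $(0,2)$. □

*Proof of Theorem 4.1.* Split the data into four tables of equal mean, which we rename $\lambda$. Suppose that $\lambda\in M_G$.

Compute the MLE of every candidate from the first table. The Poisson divergence of the MLE for $G$ from $\lambda$ splits along a perfect sequence. It is the divergence for the $C_1$-margin plus the multinomial divergences of the conditional tables, weighted by the separator counts. Bounding each by its Pearson statistic shows that its mean is at most $d(G)$. The same bound then holds for $h^2$.

We use the following case of the model selection theorem of Birgé[3]. Given fixed nonnegative tables $\mu_1,\dots,\mu_p$ and a Poisson table with any mean $\lambda$, one can select $\tilde\lambda$ among them so that

$$\mathrm Eh^2(\lambda,\tilde\lambda)\le c\{\min_jh^2(\lambda,\mu_j)+\log(2p)\}.$$

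Applying it to the second table, and using $|\mathbb G|\le2^K\le2^D$, we obtain

$$\mathrm Eh^2(\lambda,\tilde\lambda)\le c\{d(G)+\log|\mathbb G|\}\le cD. \tag{7}$$

Compute copies $L,L'$ from the other two tables, and put $\hat\lambda=\min\{\tilde\lambda,8\max(L,L')\}$. Fix a cell and condition on $\tilde\lambda$.

If $\tilde\lambda>4\lambda$, then (6) bounds the expected loss by $129\lambda\le129(\sqrt{\tilde\lambda}-\sqrt\lambda)^2$. If $\tilde\lambda\le4\lambda$, the loss is at most $9(\sqrt{\tilde\lambda}-\sqrt\lambda)^2$ unless $\max(L,L')<\lambda/2$. That event has probability at most $256\eta_i^2$, and on it the loss is at most $9\lambda$. Summing over the cells, the theorem follows from (7) and Lemma 4.1. □

**Remark 4.1.** For the family of all forests on $J\ge2$ binary variables, $d(G)\le2J$, and (7) gives Hellinger risk $O(J\log J)$. In contrast,

$$J-1+\frac1e\binom{J-1}2\le\rho(\mathbb G)\le cJ^2\log J .$$

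## 5 Screening the candidates in tables with many levels

From now on $\mathbb G$ is fixed, $w\ge2$, $I_v=k$ and $n=k^w$. Constants $c$ depend only on $J$ and on any parameter shown as a subscript. Limits refer to $k\to\infty$ and are uniform in $\lambda$. Put $\delta_H=h^2(\lambda,\lambda^H)$.

A fitted model can have error of order $n$. To obtain a sharp constant, we must exclude graphs for which $\delta_H$ is only a small multiple of $n$. The estimator will also need protection against the true graph when that graph is wrongly excluded. Propositions 5.1 and 5.2 serve these two purposes.

### 5.1 A confidence set of graphs

**Proposition 5.1.** *Let $r$ be a positive integer. From independent tables with mean $\lambda$, whose number depends only on $J$ and $r$, one can construct $\mathcal P\subset\mathbb G$ such that, for all $G\in\mathbb G$ and $\lambda\in M_G$,*

$$\Pr(G\notin\mathcal P)\le c_rk^{-r/4},\qquad \mathrm E(\delta^*/n)^r\to0 .$$

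*Here $\delta^*=\max_{H\in\mathcal P}\delta_H$, with $\delta^*=0$ if $\mathcal P$ is empty.*

As in tests for large alphabets (Canonne et al.[5]), we multiply independent, nearly unbiased estimates of a discrepancy. For $H\in\mathbb G$ define

$$U^H(i)=\frac{\prod_Cy(i_C)}{\prod_S(y(i_S)+1)},\qquad W^H(i)=\frac{\prod_C(y(i_C)+1)}{\prod_S(y(i_S)+1)},$$

where *each factor is computed from its own independent table*. Also put

$$\bar U^H=\mathrm EU^H,\qquad \mu^H(i)=\frac{\prod_C(\lambda(i_C)+1)}{\prod_S(\lambda(i_S)+1)},\qquad \tau^H(i)=\sum_C\frac1{\lambda(i_C)} .$$

For $\theta>0$, let $\mathcal D_\theta$ be the set of cells such that $\lambda(i_S)\ge\theta k^{w-|S|}$ for all $S\subset\Delta$ with $|S|<w$.

**Lemma 5.1.** *For every positive $\lambda$:*

(i) $\bar U^H\le\lambda^H\le\mu^H\le c(1+\lambda^H)$ *and* $\mathrm E(W^H)^{-2}\le c(\mu^H)^{-2}$. *Moreover* $\sum_i(\lambda^H-\bar U^H)\le cn/k$ *and* $\sum_i\lambda^H\tau^H\le cn$.

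(ii) $\operatorname{Var}U^H\le c\lambda^H\mu^H\tau^H$, *and* $\operatorname{Var}\sum_igU^H\le c\sum_ig^2\lambda^H$ *for every nonrandom $g$.*

(iii) $\sum_{i\in\mathcal D_\theta}\mathrm E(W^H-2\lambda^H)_+\le c_\theta n$.

*Proof.* (i) We have $\bar U^H=\lambda^H\prod_S(1-e^{-\lambda(i_S)})$, and each separator has at most $n/k$ marginal cells. This gives both statements on $\bar U^H$. Next,

$$\frac{\lambda(i_{C_l})}{\lambda(i_{S_l})}\le\frac{\lambda(i_{C_l})+1}{\lambda(i_{S_l})+1}\le1 ,$$

so $\lambda^H\le\mu^H$. If all $\lambda(i_C)\ge1$, then $\mu^H\le2^J\lambda^H$. Otherwise, starting the sequence at a clique with $\lambda(i_C)<1$ gives $\mu^H\le2$. The bound for $W^H$ follows from Lemma 2.2(i). Finally, $\sum_i\lambda^H(i)/\lambda(i_C)=k^{|C|}$.

(ii) Let $v_F$ be the variance of a factor of $U^H(i)$ divided by its squared mean. Then $v_C=1/\lambda(i_C)$ for cliques, and $v_S\le c/(1+\lambda(i_S))$ for separators by Lemma 2.2(i). By independence,

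$$\operatorname{Cov}(U^H(i),U^H(j))=\bar U^H(i)\bar U^H(j)\Bigl\{\prod_{F:\,i_F=j_F}(1+v_F)-1\Bigr\}\ge0 .$$

For $j=i$, use $\prod(1+v_F)-1\le(\sum v_F)\prod(1+v_F)$, $\sum v_F\le c\tau^H$ and $\bar U^H\prod(1+v_F)\le c\mu^H$. This proves the first bound.

The sum of the covariances over $j$ is

$$\bar U^H(i)\sum_{\mathcal A\ne\emptyset}\bar U^H(i_{\cup\mathcal A})\prod_{F\in\mathcal A}v_F,$$

where $\mathcal A$ runs over sets of factors. Each summand is at most $c$. If $\mathcal A$ contains a clique, this follows from Lemma 2.1 with $\kappa=\lambda(i_S)/(1-e^{-\lambda(i_S)})\ge1$. Otherwise it follows from $\bar U^H(i_{\cup\mathcal A})\le\lambda(i_S)$ for any $S\in\mathcal A$. The inequality $2g(i)g(j)\le g(i)^2+g(j)^2$ now gives the second bound.

(iii) If all $\lambda(i_C)\ge1$, independence and Lemma 2.2(i) give

$$\mathrm E(W^H-2\lambda^H)_+\le\mathrm E(W^H-\lambda^H)^2/\lambda^H\le c\lambda^H\tau^H .$$

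For the other cells use $\mathrm EW^H\le c\mu^H$. To sum over the cells of $\mathcal D_\theta$ with $\lambda(i_C)<1$, start a perfect sequence at $C$ and sum backwards. Each step contributes at most

$$\frac{\lambda(i_{S_l})+k^{|R_l|}}{\lambda(i_{S_l})+1}\le1+\frac1\theta,$$

and the first clique contributes at most $2n$. □

*Proof of Proposition 5.1.* Take a table $y$ and, for every $H$, statistics $U^H$, $W^H$ and a second copy $\tilde U^H$ of $U^H$, all independent. Define

$$T_1(H)=\sum_{|S|<w}\sum_{i_S}\Bigl(\sqrt{U^H(i_S)}-\sqrt{y(i_S)}\Bigr)^2,$$

$$T_2(G,H)=\sum_i\frac{U^G-U^H}{W^G+W^H}\Bigl(y-\frac{\tilde U^G+\tilde U^H}2\Bigr),$$

and $T(G,H)=T_2(G,H)+T_1(H)-T_1(G)$. Then $T(H,G)=-T(G,H)$.

Fix $\lambda\in M_G$ and $H\ne G$. Put $\sigma=\lambda+\lambda^H$, $\omega=1/(W^G+W^H)$ and

$$\Sigma=\sum_i\omega(\lambda-\lambda^H)^2,\qquad \Gamma=\sum_{|S|<w}\sum_{i_S}\Bigl(\sqrt{\lambda(i_S)}-\sqrt{\lambda^H(i_S)}\Bigr)^2 .$$

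By Lemma 5.1(i), $\mathrm E\omega^2\le c(\mu^G+\mu^H)^{-2}\le c\sigma^{-2}$.

*Step 1.* We show that there are random variables $X\ge0$ and $\xi$ with

$$T(G,H)\ge\tfrac14(\Sigma+\Gamma)-X-|\xi|,\qquad \mathrm EX\le cn/k,\quad \mathrm E\xi^2\le c(n+\delta_H). \tag{8}$$

First,

$$\mathrm E[T_2\mid\omega]=\tfrac12\sum_i\omega\{(\lambda-\bar U^H)^2-(\lambda-\bar U^G)^2\}\ge\tfrac14\Sigma-\tfrac12\sum_i\omega\{(\lambda^H-\bar U^H)^2+(\lambda-\bar U^G)^2\}.$$

The last sum has mean at most $cn/k$ by Lemma 5.1(i).

Put $\xi=T_2-\mathrm E[T_2\mid\omega]$. To bound its conditional variance, condition further on $U^G,U^H$ and apply Lemma 5.1(ii) to each of the two resulting terms. This gives

$$\operatorname{Var}(T_2\mid\omega)\le c\sum_i\sigma\omega^2\Bigl\{\operatorname{Var}U^G+\operatorname{Var}U^H+(\bar U^G-\bar U^H)^2+\Bigl(\lambda-\frac{\bar U^G+\bar U^H}2\Bigr)^2\Bigr\}.$$

In expectation the two variances contribute at most $c\sum_i(\lambda\tau^G+\lambda^H\tau^H)\le cn$. The two squares contribute at most $c(\delta_H+n/k)$.

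Finally, let $|S|<w$. The inequality $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$ and Lemma 5.1 show that the expected $h^2$ between the $S$-margins of $U^H$ and $\lambda^H$ is at most $cn/k$. The same holds for $U^G$ and $\lambda$, and for $y$ and $\lambda$. Hence $\mathrm ET_1(G)\le cn/k$, and $T_1(H)\ge\Gamma/3$ up to an error of mean at most $cn/k$. This proves (8).

*Step 2.* For $B\ge4$,

$$\delta_H\le\sigma[\mathcal D_\theta^c]+B\Sigma+\frac1{B-2}\sum_{i\in\mathcal D_\theta}\{(W^G-2\lambda)_++(W^H-2\lambda^H)_+\}.$$

Indeed, the term $B\Sigma$ covers the cells with $W^G+W^H\le B\sigma$, and any other cell contributes at most $\sigma$ to $\delta_H$.

Applying $u+v\le3u+2(\sqrt u-\sqrt v)^2$ to the margins gives $\sigma[\mathcal D_\theta^c]\le c\theta n+2\Gamma$. Given $\varepsilon>0$, choose $\theta$ small and then $B$ large. Lemma 5.1(iii) yields

$$\delta_H\le B(\Sigma+\Gamma)+X',\qquad X'\ge0,\quad \mathrm EX'\le\varepsilon n. \tag{9}$$

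*Step 3.* By (8), (9) and the Markov and Chebyshev inequalities,

$$\Pr\{T(G,H)\le nk^{-1/4}\}\le\frac{2\varepsilon n+cBnk^{-1/4}}{\delta_H}+\frac{cB^2(n+\delta_H)}{\delta_H^2}.$$

For $\delta_H\ge\sqrt n$, the last term is at most $cB^2\sqrt n/\delta_H$. Since $\varepsilon$ is arbitrary, there is a sequence $\varepsilon_k\to0$, with $\varepsilon_k\ge n^{-1/2}$, such that

$$\Pr\{T(G,H)\le nk^{-1/4}\}\le\varepsilon_kn/\delta_H . \tag{10}$$

For $\delta_H<\sqrt n$ this bound is trivial.

We also have

$$\Pr\{T(H,G)>nk^{-1/4}\}\le ck^{-1/4}. \tag{11}$$

If $\delta_H>nk$, this follows from (10). Otherwise it follows from (8), because $n\ge k^2$ gives $\mathrm E(X+|\xi|)\le cn/\sqrt k$.

Say that $H$ *passes* if $T(G',H)\le nk^{-1/4}$ for all $G'\in\mathbb G$. Let $\mathcal P$ consist of the graphs which pass in at least $r$ of $2r-1$ independent repetitions. Then (11) gives the first assertion. By (10), $\Pr(H\in\mathcal P)\le c_r(\varepsilon_kn/\delta_H)^r$, which gives the second. □

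### 5.2 Comparing two fitted models

**Proposition 5.2.** *Let $0<\varepsilon<1$ and $H,G\in\mathbb G$. From independent tables with mean $\lambda$, whose number depends only on $J$, one can compute $t=t(H,G)\ge1$ such that:*

(i) *for every positive $\lambda$,* $\ \sum_i\lambda(i)\Pr\{\lambda^H(i)>t\lambda^G(i)\}\le c(\varepsilon n+1)$;

(ii) *for $\lambda\in M_G$,* $\ \mathrm Et^2\le c_\varepsilon(1+\delta_H/n)^{15J}$.

*Proof.* Put $V=W^H/W^G$. By Lemma 2.2(ii), for $b\ge2$ the ratio $V$ is within a factor $b^{4J}$ of $\lambda^H/\lambda^G$ outside a random set of expected mass at most $cn/b$.

With a further table $y$, let $t_1$ be the smallest $u\ge1$ such that $y[\{V>u\}]\le\varepsilon n$. Define $t$ as $(2/\varepsilon)^{4J}$ times the minimum of $15J$ independent copies of $t_1$.

If $V(i)>t_1$, then $y[\{V\ge V(i)\}]\le\varepsilon n$. Listing the cells in decreasing order of $V$, we obtain

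$$\sum_i\lambda(i)\Pr\{V(i)>t_1\mid V\}\le\int_0^\infty\Pr\{\mathrm{Po}(u)\le\varepsilon n\}\,\mathrm du\le\varepsilon n+1 .$$

Taking $b=2/\varepsilon$ and adding over the copies proves (i).

For (ii), $\lambda^G=\lambda$, and the set $\{\lambda^H>b\lambda\}$ has mass at most $c\delta_H/b$. Thus $\{V>b^{5J}\}$ has expected mass at most $c(n+\delta_H)/b$. Markov's inequality gives

$$\Pr(t_1>u)\le c_\varepsilon(1+\delta_H/n)\,u^{-1/(5J)},\qquad u\ge1 .$$

Raising this to the power $15J$ and integrating proves (ii). □

## 6 The constant in tables with many levels

**Theorem 6.1.** *Let $\mathbb G$ be a fixed family of chordal graphs with $w\ge2$, and let every variable have $k$ levels. There are estimators $\hat\lambda_k$ such that, for every $G\in\mathbb G$, as $k\to\infty$,*

$$\sup_{\lambda\in M_G}\mathrm R(\lambda,\hat\lambda_k)\le\Bigl\{\frac54a(G)+\frac{m-a(G)}e+o(1)\Bigr\}k^w .$$

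### 6.1 The estimator

Call a member of $\mathcal F$ of size $w$ a *top set*, and let $\mathcal T(H)$ be the class of top cliques of $H$. Fix $s,\varepsilon\in(0,1)$. Split the data into a main table $x$ with mean $\lambda$ and $N$ auxiliary tables with mean $s\lambda$, where $N$ depends only on $J$. We first estimate this $\lambda$. Constants may now depend on $s$.

Construct $\mathcal P$ by Proposition 5.1 with $r=30J$. If $\mathcal P$ is empty, put $\hat\lambda=x$. Otherwise let $H$ be a member of $\mathcal P$ with the fewest top cliques. From fresh tables compute $t_{G'}=t(H,G')$ for every $G'\in\mathbb G$. Put

$$P^H(i)=\prod_{C\in\mathcal C(H),\,|C|<w}\frac{y(i_C)}s\ \prod_{S\in\mathcal S(H)}\frac s{y(i_S)+1},$$

again with a fresh table for each factor. Let $\tilde P^{G'}$ be independent statistics of the same form for the graphs $G'$. Define

$$Q(i)=P^H(i)\prod_{C\in\mathcal T(H)}\sqrt{x(i_C)(x(i_C)-1)},\qquad L^{G'}(i)=\tilde P^{G'}(i)\prod_{F\in\mathcal T(G')}x(i_F).$$

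Let $b=2/\varepsilon$ and $B=2^Jb^{4J}$. We put $\hat\lambda(i)=Q(i)$ if the following two conditions hold, and $\hat\lambda(i)=0$ otherwise.

**(A)** $Q(i)\le Bt_{G'}L^{G'}(i)$ for every $G'\in\mathbb G$.

**(B)** For every $G'\in\mathcal P$, one can choose distinct individuals of the main table, one in each $i_C$, $C\in\mathcal T(H)$, and one in each $i_F$, $F\in\mathcal T(G')$. A clique common to both graphs requires two individuals.

### 6.2 Evaluation of the risk

Let $\lambda\in M_G$. We write $\mathrm E'$ for the expectation given a nonempty $\mathcal P$ and the $t_{G'}$. The next lemma shows that a set of cells of small mass cannot carry a large risk. This is the purpose of (A) and (B).

**Lemma 6.1.** *For every cell,*

$$\mathrm E'\frac{(\hat\lambda-\lambda)^2}\lambda\le cB^2t_G^2\bigl(\lambda+\lambda^H+1\{G\notin\mathcal P\}\bigr).$$

*Proof.* Suppose first that $G\in\mathcal P$. If $p$ finite sets have a system of distinct representatives, the number of such systems is at least $p^{-p}$ times the product of their sizes. To see this, keep the given representatives of the sets of size less than $p$, and choose the others one at a time.

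Let $Y$ be the number of choices in (B) for $G'=G$. Conditions (A) and (B) then give $\hat\lambda^2\le cBt_GP^H\tilde P^GY$. The three random factors are independent, and

$$\mathrm E'Y=\prod_{C\in\mathcal T(H)}\lambda(i_C)\prod_{F\in\mathcal T(G)}\lambda(i_F).$$

By Lemma 2.2(i), $\mathrm E'\hat\lambda^2\le cBt_G\lambda^H\lambda$, which suffices.

If $G\notin\mathcal P$, we use only $\hat\lambda\le Bt_GL^G$. Along a perfect sequence of $G$, put $\beta_1=\lambda(i_{C_1})$ and $\beta_l=\lambda(i_{C_l})\{1+1/\lambda(i_{S_l})\}$. Then

$$\lambda(i_{C_l})\le\beta_l\le1+\lambda(i_{C_l}),\qquad \prod_l\beta_l=\lambda(i)\prod_S(1+\lambda(i_S)).$$

By Lemma 2.1, the margin of $\lambda$ on a union of cliques is at most the product of their $\beta_l$. Hence (5), Lemma 2.2(i) and Lemma 5.1(i) give

$$\mathrm E'(L^G)^2\le c\,\frac{\prod_l\beta_l(1+\beta_l)}{\prod_S(1+\lambda(i_S))^2}\le c\lambda\mu^G\le c\lambda(1+\lambda). \qquad\square$$

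*Proof of Theorem 6.1.* The event $\mathcal P=\emptyset$ contributes at most $k^J\Pr(G\notin\mathcal P)=o(1)$ to the risk.

Put $\ell(i)=\min_{|S|<w}\lambda(i_S)$, so that $\sum_i\lambda(i)/\ell(i)\le cn/k$. Given $\mathcal P$, call a cell *regular* if $\ell(i)\ge\sqrt k$ and

$$\tfrac12\le\lambda^{G'}(i_A)/\lambda(i_A)\le2\qquad\text{for all }G'\in\mathcal P\text{ and }A\subset\Delta .$$

For a regular cell and distinct cliques $F_1,\dots,F_p$ of one graph in $\mathcal P$, Lemma 2.1 gives

$$\lambda(i_{F_1\cup\dots\cup F_p})\le2\,\ell(i)^{1-p}\prod_j\lambda(i_{F_j}). \tag{12}$$

*Step 1. Irregular cells.* Since taking margins does not increase $h^2$, the irregular cells have mass at most $c(\delta^*+n/\sqrt k)$. Their $\lambda^H$-mass obeys the same bound, because $\lambda^H\le2\lambda+2(\sqrt{\lambda^H}-\sqrt\lambda)^2$. By Lemma 6.1 and Proposition 5.2(ii), their contribution to the risk is at most

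$$c_\varepsilon\,\mathrm E\Bigl[(1+\delta^*/n)^{15J}\bigl(\delta^*+n/\sqrt k+k^J1\{G\notin\mathcal P\}\bigr)\Bigr].$$

This is $o(n)$ by the Cauchy–Schwarz inequality and Proposition 5.1.

On the regular cells we use

$$\frac{(\hat\lambda-\lambda)^2}\lambda\le\frac{(Q-\lambda)^2}\lambda+\lambda\,1\{Q>0,\ \hat\lambda=0\}. \tag{13}$$

*Step 2. The first term of (13).* Write $Q=\lambda^H\xi$. The mean of $\prod_Cx(i_C)(x(i_C)-1)$ is given by (5), with each clique listed twice and its two copies required to lie in different blocks. The partition into singletons contributes $\prod_C\lambda(i_C)^2$. By (12), each other partition contributes at most $c/\ell$ times this. Together with Lemma 2.2(i), we get

$$\mathrm E'\xi^2\le1+c/\ell .$$

The variables $\sqrt{x(i_C)(x(i_C)-1)}$ are nonnegative increasing functions of independent counts. By the inequality of Harris[11], the mean of their product is at least the product of their means. Lemma 2.2 therefore gives

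$$\mathrm E'\xi\ge1-\frac58\sum_{C\in\mathcal T(H)}\frac1{\lambda(i_C)}-\frac c\ell .$$

It follows that

$$\mathrm E'\frac{(Q-\lambda)^2}\lambda\le\frac{(\lambda^H-\lambda)^2}\lambda+\frac54\sum_{C\in\mathcal T(H)}\frac{\lambda^H}{\lambda(i_C)}+\frac{c\lambda}\ell .$$

The sum over the regular cells is at most

$$\tfrac54a(H)n+c\delta^*+cn/k. \tag{14}$$

*Step 3. Empty margins and condition (A).* The cells with $x(i_F)=0$ for some top set $F\notin\mathcal T(H)$ have expected mass at most

$$\sum_F\sum_{i_F}\lambda(i_F)e^{-\lambda(i_F)}\le\{m-a(H)\}\,n/e. \tag{15}$$

In bounding the rest of the second term of (13), we may assume that $Q(i)>0$ and that $x(i_F)\ge1$ for all top sets.

Suppose that $\lambda^H(i)\le t_{G'}\lambda^{G'}(i)$, that $\tilde P^{G'}(i)>0$, and that all counts in $Q(i)$ and $L^{G'}(i)$ are $b$-accurate. Then $Q\le b^{2J}\lambda^H$ and $L^{G'}\ge2^{-J}b^{-2J}\lambda^{G'}$, so (A) holds for $G'$.

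The three suppositions fail on sets of expected mass at most $c(\varepsilon n+1)$, $cn/k$ and $cn/b$ respectively. The first bound is Proposition 5.2(i), and the third is Lemma 2.2(ii). Thus the remaining failures of (A) cost at most $c\varepsilon n+o(n)$.

*Step 4. Condition (B).* Fix $G'\in\mathcal P$. Call one of the marginal cells in (B) *thin* if it contains fewer than $2J$ individuals. If (B) fails, then one of the following occurs:

1. Two thin cells of the same graph share an individual.
2. A thin cell of $H$ shares an individual with each of two thin cells of $G'$.

Indeed, if neither occurs, choose any representatives for the thin cells of $G'$. The thin cells of $H$ have no individuals in common. Each contains at least two individuals, of which at most one has been chosen, so these cells can also be represented. The cells which are not thin can then be served one at a time.

Let $\gamma=\log k$. Since $u^2\Pr\{\mathrm{Po}(u)<2J\}\le c$, the cells with a thin margin of mean greater than $\gamma$ have expected mass at most $cn/\gamma$. We may therefore assume that the marginal cells in cases 1 and 2 have means at most $\gamma$. For any top set $C$, the cells with $\lambda(i_C)\le\gamma$ have mass at most $\gamma n$.

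At a regular cell, case 1 has probability at most $c\gamma^2/\sqrt k$ by (12). It therefore costs at most $c\gamma^3n/\sqrt k$.

In case 2, let the cliques be $C\in\mathcal T(H)$ and distinct $F,F'\in\mathcal T(G')$. Its probability is at most $\min\{\lambda(i_{C\cup F}),\lambda(i_{C\cup F'})\}$. The cells at which this minimum is at most $\gamma^{-2}$ cost at most $n/\gamma$.

For the other cells, each $i_C$ allows at most $\gamma^3$ values of $i_{C\cup F}$ and at most $\gamma^3$ values of $i_{C\cup F'}$. By (12), a combination containing a regular cell has mass at most $\lambda(i_{F\cup F'})\le2\gamma^2/\sqrt k$. These cells cost at most $2\gamma^8n/\sqrt k$. Altogether the failures of (B) cost $o(n)$.

*Step 5. Conclusion.* With probability tending to 1 we have $G\in\mathcal P$, and then $a(H)\le a(G)$. Also $\mathrm E\delta^*=o(n)$. Since $5/4>1/e$, adding (14), (15) and the error terms gives

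$$\mathrm R(\lambda,\hat\lambda)\le\Bigl\{\frac54a(G)+\frac{m-a(G)}e+c\varepsilon+o(1)\Bigr\}n,$$

uniformly on $M_G$, where $c$ does not depend on $\varepsilon$.

The mean of the original table is $(1+Ns)\lambda$. Estimating it by $(1+Ns)\hat\lambda$ multiplies the risk by $1+Ns$. Choose $s$ small, then $\varepsilon$ small, and then $k$ large. A diagonal choice of $s$ and $\varepsilon$ gives the required sequence. □

Theorems 3.1 and 6.1 prove (4). They also give the following exact result.

**Corollary 6.1.** *In the setting of Theorem 6.1, let $G\in\mathbb G$ have no clique of size $w$. Among the estimators with bounded risk on the whole family, the smallest maximum risk on $M_G$ is $(1+o(1))D/e$, although $d(G)=o(D)$.*

**Remark 6.1.** For all forests on a fixed number $J\ge2$ of variables, $m=\binom J2$ and $a^*=J-1$. The two bounds in (4) differ by $(J-1)/4$, and each is $J^2/(2e)+O(J)$.

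**Remark 6.2.** The factor $5/4$ enters only through Lemma 2.2(iii). It is the cost of requiring two observations in each top clique cell of the selected graph, which Step 4 needs. Whether it can be replaced by 1 remains open.

## References

[1] Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.*, **52**.

[2] Bhattacharyya, A., Gayen, S., Price, E. and Vinodchandran, N. V. (2021). Near-optimal learning of tree-structured distributions by Chow–Liu. *Proc. 53rd ACM Symposium on Theory of Computing*.

[3] Birgé, L. (2007). Model selection for Poisson processes. In *Asymptotics: Particles, Processes and Inverse Problems*, IMS Lecture Notes Monogr. Ser., **55**, 32–64.

[4] Bu, Y., Zou, S. and Veeravalli, V. V. (2020). Tightening mutual information-based bounds on generalization error. *IEEE J. Sel. Areas Inf. Theory*, **1**, 121–130.

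[5] Canonne, C. L., Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *Proc. 50th ACM Symposium on Theory of Computing*.

[6] Clevenson, M. L. and Zidek, J. V. (1975). Simultaneous estimation of the means of independent Poisson laws. *J. Amer. Statist. Assoc.*, **70**, 698–705.

[7] Daskalakis, C. and Pan, Q. (2021). Sample-optimal and efficient learning of tree Ising models. *Proc. 53rd ACM Symposium on Theory of Computing*.

[8] Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika*, **40**, 237–264.

[9] Hara, H. and Takemura, A. (2005). Improving on the maximum likelihood estimators of the means in Poisson decomposable graphical models. *METR* 2005-08, University of Tokyo.

[10] Hara, H. and Takemura, A. (2005). Bayes admissible estimation of the means in Poisson decomposable graphical models. *METR* 2005-22, University of Tokyo.

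[11] Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, **56**, 13–20.

[12] Hudson, H. M. (1985). Adaptive estimators for simultaneous estimation of Poisson means. *Ann. Statist.*, **13**, 246–261.

[13] Lauritzen, S. L. (1996). *Graphical Models*. Clarendon Press, Oxford.

[14] Mano, S. (2025). Direct sampling from conditional distributions by sequential maximum likelihood estimations. arXiv:2502.00812.

[15] Stoltenberg, E. A. and Hjort, N. L. (2019). Multivariate estimation of Poisson parameters. arXiv:1904.09318.
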